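\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Exa}[The]{Example}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\I{\mathcal{I}}
\def\Id{\mathrm{Id}}
\def\Tr{\mathrm{Tr}\,}
\def\Vf{V_{\mathrm{fix}}}
\def\bn{\mathbf{n}}

\title{Self-averaging of the adiabatic force in large stiff systems, with application to the Fixman dynamics of long chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinite stiffness limit of a system with $n$ stiff degrees of freedom is analyzed in canonical equilibrium, for Newtonian dynamics and for Langevin dynamics with fixed friction. At fixed size this limit depends on the energies of the fast vibrations, and it differs in general from the constrained dynamics with the Fixman potential. The difference is shown to disappear for large systems, without any ergodic hypothesis and even without a heat bath. The constraints are assumed to be local and quantitatively independent, with frequencies that do not cross along typical paths and are almost everywhere non-resonant. The stiffness tends to infinity before the size. On bounded time intervals, the time integral of the difference between the true force and the Fixman force then has mean square at most $n^{-1/9+o(1)}$ per degree of freedom, although the instantaneous difference may remain of order one. For Lipschitz soft forces, the same bound is proved for the distance between trajectories in two cases: uniformly independent constraints, and the tethered bead-spring chain in three dimensions, for which all the assumptions are verified. In these cases and in this limit, implicit mass-matrix penalization reproduces the slow dynamics as well as the statistics.
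\end{abstract}

\section{Introduction}
This paper is concerned with the slow motion of a large molecule whose bonds are very stiff. The aim is to decide whether the fast vibrations can be replaced by their equilibrium statistics when one wants trajectories, and not only ensemble averages.

In molecular dynamics, bond vibrations limit the time step and are routinely removed by constraints. With unit masses and unit temperature, the original system has the Hamiltonian
\begin{equation}\label{e:H}
H_\epsilon(q,v)=\frac12|v|^2+V(q)+\frac1{2\epsilon^2}|\xi(q)|^2,\qquad \xi:\R^d\to\R^n .
\end{equation}
As $\epsilon\to0$ it is confined to the slow manifold $\M=\{\xi=0\}$. It vibrates around $\M$ with frequencies $\omega_j(q)/\epsilon$, where $\omega_1^2\le\dots\le\omega_n^2$ are the eigenvalues of the Gram matrix $G=D\xi\,D\xi^T$. Each vibration carries an energy of order one and exerts a force on the slow variables. Two corrections to $V$ are used to account for this force:
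\begin{description}
\item[{\rm(i)}] The adiabatic potential $\sum_jI_j\omega_j(q)$, where the actions $I_j$ are set by the initial state. Under non-resonance conditions it gives the true limit of Newton's equations. This is the theorem of Rubin and Ungar \cite{RU}, Takens \cite{Tak} and Bornemann \cite{Bor}.
\item[{\rm(ii)}] The Fixman potential \cite{Fix}, which restores the canonical distribution of positions:
\begin{equation}\label{e:Vfix}
\Vf(q)=\frac12\log\det G(q)=\sum_j\log\omega_j(q).
\end{equation}
\end{description}

The second choice gives a closed equation for the slow variables. Plech\'a\v c and Rousset \cite{PR} prove that their implicit mass-matrix penalization (IMMP) converges to it in the stiff limit, and they note that as a model of the dynamics it is only postulated. Bornemann and Sch\"utte \cite{BS} stress that the Newtonian limit is governed by (i). Reich \cite{Rei} finds by formal asymptotics that (ii) is recovered under strong coupling to a heat bath, and (i) under weak coupling. Recently, Hartmann, Neureither and Sharma \cite{HNS} obtained quantitative limits of Langevin processes with affine constraints, for which $\Vf$ is constant, and Drivas and Glukhovskiy \cite{DG} computed (i) formally for continua. To our knowledge, the behavior of (i) for a large system in thermal equilibrium has not been determined.

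We show that in this situation (i) and (ii) produce the same motion. The system starts from its canonical distribution. The time horizon $T$ and the friction $\gamma\ge0$ are fixed, and $\gamma=0$ is allowed. The results are the following.
\begin{enumerate}
\item For local, quantitatively independent constraints with non-crossing and non-resonant frequencies (assumptions (A1)--(A3) below), the stiff limit solves the Fixman equations up to an impulse of mean square $n^{-1/9+o(1)}$ per degree of freedom (Theorem~\ref{t:force}). Nothing is assumed about the normal modes, the size of the spectral gaps, or the decay of spatial correlations.
\item Under an additional stability condition (A4), the positions $q^\epsilon$ and tangential velocities $p^\epsilon$ follow the Fixman trajectory $(\bar q,\bar p)$ with the same initial state and noise (Theorem~\ref{t:traj}):
\begin{equation}\label{e:main}
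\limsup_{\epsilon\to0}\E\Big[1\wedge\sup_{t\le T}\frac{|q^\epsilon_t-\bar q_t|^2+|p^\epsilon_t-\bar p_t|^2}{n}\Big]\le n^{-1/9+o(1)} .
\end{equation}
\item All four assumptions hold for the tethered bead-spring chain in $\R^3$ with smooth short-range interactions along the chain (Theorem~\ref{t:chain}).
\end{enumerate}

The difference between the two forces is a sum over the modes, weighted by the fluctuations of their energies. If the modes are extended, it is small by the law of large numbers. But thermal conformations are disordered and the modes may be localized. An atom then feels only a few of them, and the difference stays of order one (Example~\ref{x:ex}). The key point is that an adiabatic invariant belongs to a \emph{rank} in the spectrum, and not to a place in the molecule. The ordered frequencies of a large system hardly move, whereas the frequency of a localized vibration moves at a speed of order one. That vibration therefore changes rank very often, and it receives a new energy at each avoided crossing. This picture is close to Harris's colliding particles \cite{Har} and to the nonlocal adiabatic response of localized quantum systems \cite{KNS}.

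The order of the limits is a real restriction. We give no rate in $\epsilon$, and none is possible in terms of the constants in our assumptions. Whether the two limits commute for the chain is left open. We do not treat states far from equilibrium, and we do not claim that the exponent $1/9$ is optimal.

Section~\ref{s:set} contains definitions and assumptions, and Section~\ref{s:stiff} treats the limit $\epsilon\to0$ at fixed size. The main argument is in Section~\ref{s:self}. Trajectories are compared in Section~\ref{s:traj}, and the chain is analyzed in Section~\ref{s:chain}.

\section{Stiff Langevin processes and the Fixman dynamics}\label{s:set}
We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms. The derivative of $\Phi$ with respect to $q$ in the direction $h$ is $D\Phi[h]$.

Throughout, $V$ and $\xi$ are smooth, $V$ is bounded below, $\liminf_{|q|\to\infty}|\xi(q)|/|q|>0$, and $G$ is invertible on the non-empty compact set $\M$. With $J=D\xi$, the tangential projector and its derivative are
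\begin{equation}\label{e:P}
P=\Id-J^TG^{-1}J,\qquad DP[h]=-P\,DJ[h]^TG^{-1}J-J^TG^{-1}DJ[h]\,P .
\end{equation}
We extend $P$ and $\Vf$ smoothly from a neighborhood of $\M$ to $\R^d$. Let $\mu$ be the probability measure on $\M$ with density proportional to $e^{-V-\Vf}$ with respect to the surface measure, and let $W$ be a standard Brownian motion in $\R^d$.

\begin{Def}[Stiff process]
The process $(q^\epsilon,v^\epsilon)$ is the stationary solution, with law proportional to $e^{-H_\epsilon}$, of
\[
dq=v\,dt,\qquad dv=-(\nabla V+\epsilon^{-2}J^T\xi+\gamma v)\,dt+\sqrt{2\gamma}\,dW .
\]
Its tangential velocity is $p^\epsilon=P(q^\epsilon)v^\epsilon$.
\end{Def}

\begin{Def}[Fixman process]
Let $F(q,p)=DP[p]p-P\nabla(V+\Vf)$. The process $(\bar q,\bar p)$ solves
\begin{equation}\label{e:fix}
d\bar q=\bar p\,dt,\qquad d\bar p=(F(\bar q,\bar p)-\gamma\bar p)\,dt+\sqrt{2\gamma}\,P(\bar q)\,dW ,
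\end{equation}
where $\bar q_0\sim\mu$ and, given $\bar q_0$, $\bar p_0\sim\mathcal N(0,P(\bar q_0))$.
\end{Def}

This is the constrained Langevin process with potential $V+\Vf$, written without Lagrange multipliers. It is stationary \cite{LRS}. Initial states are always independent of $W$.

We consider a sequence of systems indexed by $n$, with $n$ large. For a random or deterministic quantity $X$, the notation $X\prec a$ means that
\[
(\E|X|^s)^{1/s}\le C_{s,\alpha}\,n^\alpha a\qquad\text{for all } s\geq1,\ \alpha>0,
\]
uniformly in the parameters on which $X$ and $a$ depend. This relation is stable under products, under integrals, and under maxima of polynomially many terms. The assumptions are as follows, with $K$ independent of $n$.
\begin{description}
\item[(A1)] \emph{Locality.} We have $d\le Kn$. Each $\xi_i$ depends on a set $S_i$ of at most $K$ coordinates, and each coordinate lies in at most $K$ of these sets. The derivatives of $\xi_i$ of orders one to three are bounded by $K$ on the convex hull of $\M$, and $|\nabla V|_\infty\le K$ on $\M$.
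\item[(A2)] \emph{Independence.} Under $\mu$, $\|G^{-1}\|\prec1$.
\item[(A3)] \emph{No crossing and no resonance.} Let $\Sigma\subset\M$ be the set where $G$ has a multiple eigenvalue. For each $n$, $\mu\{\mathrm{dist}(q,\Sigma)\le\rho\}=o(\rho)$ as $\rho\to0$, and $\mu\{\omega_j=\omega_k+\omega_l\}=0$ for all $j,k,l$.
\end{description}
Assumption (A3) involves no uniformity in $n$. Its first part holds when $\Sigma$ is a submanifold of codimension two, which is the usual codimension of a crossing for real symmetric matrices. Constants denoted by $C$ do not depend on $n$.

\section{The infinite stiffness limit at fixed size}\label{s:stiff}
Where the spectrum of $G$ is simple and positive, let $\psi_j$ be unit eigenvectors. The vectors $\bn_j=J^T\psi_j/\omega_j$ form an orthonormal basis of $\ker P$. With $y=\xi(q)/\epsilon$, set
\[
a_j=\psi_j\cdot y,\qquad b_j=\bn_j\cdot v,\qquad E_j=\tfrac12(a_j^2+b_j^2),\qquad f_j=P\nabla\log\omega_j .
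\]
Thus $E_j$ is the energy of the mode of rank $j$. Elsewhere these quantities are set to zero.

The next statement is an equilibrium form of the classical theorem \cite{Tak,Bor} when $\gamma=0$; see \cite{Rei} for the formal theory with friction. We include a proof because we need this precise form.

\begin{Pro}[Adiabatic limit]\label{p:lim}
Fix $n$ and assume {\rm(A3)}. Every sequence $\epsilon\to0$ has a subsequence along which $(q^\epsilon,p^\epsilon,E^\epsilon,W)$ converges in law, locally uniformly in time, to a process $(q,p,E,W)$ with the following properties.
\begin{enumerate}
\item The process $(q,p,E)$ is stationary. At each time $(q,p)$ has the law of $(\bar q_0,\bar p_0)$, and the $E_j$ are independent exponential variables of mean one, independent of $(q,p)$.
\item The process $W$ is a Brownian motion for the joint filtration, and
\begin{align}
dq&=p\,dt,\qquad dp=(F(q,p)-\gamma p+R)\,dt+\sqrt{2\gamma}\,P(q)\,dW,\label{e:lim}\\
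dE_j&=\big(E_j\,f_j\cdot p+\gamma(1-E_j)\big)dt+dM_j .\label{e:limE}
\end{align}
Here $(\E|M_j(t)|^s)^{1/s}\le C_s\sqrt{\gamma t}$ for all $s\ge1$, and the residual force is
\[
R=-\sum_j(E_j-1)f_j(q).
\]
\end{enumerate}
\end{Pro}

\begin{proof}
\emph{Compactness.} By the co-area formula and Laplace's method, the one-time law of $(q^\epsilon,y^\epsilon,v^\epsilon)$ converges to $\mu\otimes\mathcal N(0,\Id)\otimes\mathcal N(0,\Id)$. This gives the one-time law in the first statement. The energy $H_\epsilon$ is bounded below and its drift is at most $\gamma d$, so its supremum over $[0,T]$ is tight. Hence $y^\epsilon$ and $v^\epsilon$ are bounded in probability, uniformly on $[0,T]$. The paths $q^\epsilon$ are tight, and any limit $q$ is a Lipschitz path in $\M$ with $q_t\sim\mu$.

If such a path has Lipschitz constant at most $c$ and meets $\Sigma$ before time $T$, then one of the points $q_{m\rho}$, $0\le m\le T/\rho$, is within $c\rho$ of $\Sigma$. By (A3), letting $\rho\to0$, this has probability zero. The smallest spectral gap along a path is a continuous functional. So, up to an event of arbitrarily small probability and for small $\epsilon$, the process $(q^\epsilon,y^\epsilon,v^\epsilon)$ stays until time $T$ in a fixed compact set on which $G$ is invertible with simple spectrum. We stop it when it leaves this set.

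\emph{Averaging.} In the variables $(q,y,v)$, the singular part of the generator is $\epsilon^{-1}\mathcal L_0$, with $\mathcal L_0=Jv\cdot\nabla_y-J^Ty\cdot\nabla_v$. The flow of $\mathcal L_0$ fixes $q$ and $p=Pv$, and rotates $(a_j,b_j)$ with frequency $\omega_j$. Let $\Phi$ be a polynomial of degree at most three in $(y,v)$ with coefficients smooth in $q$, and let $\langle\Phi\rangle$ be its average over the $n$ rotations. Let $0\le\chi\le1$ be a smooth function of $q$, compactly supported in the open set where the frequencies are positive, distinct, and satisfy no relation $\omega_j=\omega_k+\omega_l$.

On this set, each monomial in the variables $a_j\pm ib_j$ that occurs in $\Phi-\langle\Phi\rangle$ has a nonzero frequency. Hence $\chi(\Phi-\langle\Phi\rangle)=\mathcal L_0\Phi_1$ with $\Phi_1$ smooth. It\^o's formula for $\epsilon\Phi_1$ shows that the time integral of this function tends to zero. Moreover $\E\int_0^T(1-\chi)(q^\epsilon_t)\,dt\to T\mu(1-\chi)$, which is arbitrarily small by (A3). Therefore
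\begin{equation}\label{e:av}
\sup_{t\le T}\Big|\int_0^t(\Phi-\langle\Phi\rangle)\,ds\Big|\to0\quad\text{in probability.}
\end{equation}

\emph{Identification.} The singular terms cancel in the equations
\begin{align*}
dp&=(DP[v]v-P\nabla V-\gamma p)\,dt+\sqrt{2\gamma}\,P\,dW,\\
dE_j&=\big(a_jD\psi_j[v]\cdot y+b_jD\bn_j[v]\cdot v-b_j\bn_j\cdot\nabla V+\gamma(1-b_j^2)\big)dt+\sqrt{2\gamma}\,b_j\bn_j\cdot dW ,
\end{align*}
so $(p^\epsilon,E^\epsilon)$ is tight. We insert $v=p+\sum_kb_k\bn_k$ and $y=\sum_ka_k\psi_k$. Odd monomials in $(a,b)$ have zero average, and $\langle a_ja_k\rangle=\langle b_jb_k\rangle=E_j\delta_{jk}$. By the symmetry of $D^2\xi$,
\[
h\cdot DJ[\bn_j]^T\psi_j=\psi_j\cdot DJ[h]\bn_j=\frac{\psi_j\cdot DG[h]\psi_j}{2\omega_j}=D\omega_j[h].
\]
Then \eqref{e:P} gives $DP[\bn_j]\bn_j=-f_j$, and differentiating $P\bn_j=0$ gives $P\,D\bn_j[\bn_j]=f_j$. Also $D\psi_j[p]\cdot\psi_j=D\bn_j[p]\cdot\bn_j=0$. Thus $\langle v\rangle=p$, $\langle DP[v]v\rangle=DP[p]p-\sum_jE_jf_j$, and the averaged drift of $E_j$ is the one in \eqref{e:limE}.

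Since $\sum_jf_j=P\nabla\Vf$, the equations follow from \eqref{e:av} and from the joint convergence of stochastic integrals whose integrands converge locally uniformly \cite{KP}. Stationarity, and independence of the increments of $W$ from the past, are preserved by weak limits. Finally, given $q^\epsilon$, $b_j$ is standard Gaussian or zero. The bound on $M_j$ follows from the Burkholder--Davis--Gundy inequality and Fatou's lemma.
\end{proof}

\section{Self-averaging of the adiabatic force}\label{s:self}
The failure of the stiff process to solve \eqref{e:fix} is measured by the impulse
\[
\I^\epsilon_t=p^\epsilon_t-p^\epsilon_0-\int_0^t(F(q^\epsilon,p^\epsilon)-\gamma p^\epsilon)\,ds-\sqrt{2\gamma}\int_0^tP(q^\epsilon)\,dW .
\]
Along the subsequences of Proposition~\ref{p:lim} it converges in law to $\I_t=\int_0^tR(s)\,ds$.

\begin{The}[Self-averaging]\label{t:force}
Assume {\rm(A1)--(A3)}, and fix $\gamma\ge0$ and $T>0$. Uniformly over the limit processes of Proposition~\ref{p:lim},
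\[
\E\sup_{t\le T}\frac{|\I_t|^2}{n}\prec n^{-1/9}.
\]
In particular, $\limsup_{\epsilon\to0}\E\big[1\wedge\sup_{t\le T}|\I^\epsilon_t|^2/n\big]\prec n^{-1/9}$.
\end{The}

By stationarity it suffices to show that $R$ decorrelates over one very short time interval. On such an interval the Gram matrix undergoes an almost Gaussian perturbation, for which decorrelation can be proved. The error in this approximation is small, but it depends on the energies and can change the eigenvectors of nearly degenerate levels completely. A virial identity will show that this does not affect the force.

\subsection{Short time expansion}
For a symmetric $n\times n$ matrix $X$, let $\ell_1(X)\le\dots\le\ell_n(X)$ be its eigenvalues and $\Pi_j(X)$ corresponding rank one eigenprojectors. Set
\[
A(q)=\tfrac12\log G(q),\qquad B(q)h=DA[Ph],\qquad x_j=E_j-1 .
\]
The map $B$ acts from $\R^d$ to the symmetric matrices with the norm $\|\cdot\|_2$, and $B^*$ is its adjoint. By first order perturbation theory $f_j=B^*\Pi_j(A)$, so
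\[
R=-B^*\sum_jx_j\Pi_j(A).
\]
Let $g$ be a standard Gaussian vector in $\R^d$, independent of $(q,x)$. For $\theta\in\R$ define
\[
A^\theta=A+\theta Bg,\qquad \ell_j^\theta=\ell_j(A^\theta),\qquad f^\theta_j=B^*\Pi_j(A^\theta).
\]
The spectrum of $A^\theta$ is almost surely simple, because its discriminant is a polynomial in $g$ that does not vanish at $g=0$. We write $A(t)$, $B(t)$, $P(t)$ and $x(t)$ for values along the limit process.

\begin{Lem}[Gaussian approximation]\label{l:short}
At each time, $\|A\|+\|B\|\prec1$ and $|p|+|F|+|R|\prec\sqrt n$. For $0<t\le2$ there is a random matrix $\tilde A(t)$ such that
\[
\|B(t)-B(0)\|\prec t,\qquad|x(t)-x(0)|\prec\sqrt{nt},\qquad\|A(t)-\tilde A(t)\|_2\prec t^2\sqrt n ,
\]
and $(q_0,x(0),\tilde A(t))$ has the law of $(q,x,A^{\theta(t)})$, where $\theta(t)=(t^2+\frac23\gamma t^3)^{1/2}$.
\end{Lem}

\begin{proof}
By (A1), on $\M$ we have $\|J\|\le C$ and
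\[
\|DJ[h]\|\le C|h|_\infty,\qquad\|DJ[h]\|_2\le C|h|,\qquad\|D^2J[h,h']\|_2\le C|h|\,|h'|_\infty .
\]
The same bounds follow for $G$. Let $\kappa=1+\|G^{-1}\|$. From \eqref{e:P} and the formula $DA[h]=\frac12\int_0^\infty(G+s)^{-1}DG[h](G+s)^{-1}ds$ we get
\[
\|A\|+\|B\|\le C\kappa,\qquad\|DB[h]\|+\|DP[h]\|\le C\kappa^2|h|_\infty .
\]
At each time $\kappa$, $|p|_\infty$ and $|x|_\infty$ are $\prec1$. So is $f_j\cdot p$, which given $q$ is Gaussian with variance at most $\|B\|^2$. Since $P\nabla\Vf=B^*\Id$, the bounds at a fixed time follow. Integration in time gives $\|B(t)-B(0)\|+\|P(t)-P(0)\|\prec t$, and \eqref{e:limE} gives $x_j(t)-x_j(0)\prec\sqrt t$.

By \eqref{e:lim} and the Burkholder--Davis--Gundy inequality,
\[
|p_s-p_0-\sqrt{2\gamma}\,P(0)W_s|\prec s\sqrt n .
\]
As $A(t)=A(0)+\int_0^tB(s)p_s\,ds$, the last estimate of the lemma holds with
\[
\tilde A(t)=A(0)+B(0)\Big(tp_0+\sqrt{2\gamma}\,P(0)\int_0^tW_s\,ds\Big).
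\]
Given $(q_0,x(0))$, the vector in parentheses has law $\mathcal N(0,\theta(t)^2P(0))$. Since $B=BP$, the statement on the law follows.
\end{proof}

\subsection{Decorrelation under a Gaussian perturbation}
The next lemma combines an integration by parts in the velocity, in the spirit of velocity averaging \cite{GLPS}, with concentration of the spectral measure as in \cite{GZ}.

\begin{Lem}[Decorrelation]\label{l:dec}
For $0<\theta\le n^{-1/2}$, we have $\big|\E\sum_jf_j\cdot f_j^\theta\big|\prec n\,(n\theta)^{-1/3}$.
\end{Lem}

\begin{proof}
The function $g\mapsto\ell_j^\theta$ is Lipschitz, with gradient $\theta f_j^\theta$ almost everywhere. Let a prime denote replacement of $g$ by an independent copy, with the same $q$. Gaussian integration by parts gives
\begin{equation}\label{e:ibp}
\theta\,\Big|\E\sum_jf_j\cdot f_j^\theta\Big|=\Big|\E\sum_j(f_j\cdot g)(\ell_j^\theta-\ell_j^{\theta\prime})\Big|\le\E\Big[\max_j|f_j\cdot g|\int_\R|N-N'|\,ds\Big],
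\end{equation}
where $N(s)=\#\{j:\ell_j^\theta\le s\}$. Here we used $\sum_j|\ell_j^\theta-\ell_j^{\theta\prime}|=\int|N-N'|$, which holds because both sequences are ordered. Note that $\max_j|f_j\cdot g|\prec1$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $0<\sigma\le1$ put $N_\sigma(s)=\Tr\chi((s-A^\theta)/\sigma)$. Then $\int|N-N_\sigma|\le2n\sigma$ and
\[
|\nabla_gN_\sigma(s)|^2\le\frac{\theta^2\|B\|^2}{\sigma^2}\sum_j\frac{d\chi}{ds}\Big(\frac{s-\ell_j^\theta}{\sigma}\Big)^2 .
\]
The Gaussian Poincar\'e inequality, applied at fixed $q$ and integrated in $s$, gives
\[
\E\int|N_\sigma-N_\sigma'|^2\,ds\prec\theta^2n/\sigma .
\]
Since $\|A^\theta\|\le\|A\|+\theta\|B\||g|\prec1$, the integrand vanishes outside an interval of length $\prec1$. By the Cauchy--Schwarz inequality, the right side of \eqref{e:ibp} is $\prec n\sigma+\theta\sqrt{n/\sigma}$. The choice $\sigma=\theta^{2/3}n^{-1/3}$ makes both terms equal to $(n\theta)^{2/3}$.
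\end{proof}

\subsection{Nearly degenerate levels}
For $\eta>0$ let $\phi_\eta(s)=(1+s^2/\eta^2)^{-1}$. We cannot bound the number of close pairs of eigenvalues, as Minami's estimate \cite{Min} does for the Anderson model. We show instead that close levels exert nearly the same force, with few exceptions.

\begin{Lem}[Virial estimate]\label{l:vir}
For $0\le\theta\le1$ and $\eta>0$,
\[
\E\sum_{j,k}\phi_\eta(\ell_j^\theta-\ell_k^\theta)\,|f_j^\theta-f_k^\theta|^2\prec n^2\eta .
\]
\end{Lem}

\begin{proof}
Let $h$ be a primitive of $s\mapsto\arctan(s/\eta)$, so that $|h'|\le\pi/2$ and $h''=\phi_\eta/\eta$. Define
\[
\Psi(X)=\sum_{j,k}h(\ell_j(X)-\ell_k(X))=\Tr h(X\otimes\Id-\Id\otimes X).
\]
All the terms in formula \eqref{e:DK} for its second derivative are nonnegative. Keeping only the diagonal ones gives
\begin{equation}\label{e:conv}
D^2\Psi(X)[Z,Z]\ge\frac1\eta\sum_{j,k}\phi_\eta(\ell_j-\ell_k)\,\big(\Tr\Pi_jZ-\Tr\Pi_kZ\big)^2 .
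\end{equation}
Thus $u(\theta)=\E\Psi(A^\theta)$ is convex. It is also even, so $u(\theta)\ge u(0)$.

By \eqref{e:HW}, $|\Psi(X)-\Psi(Y)|\le\pi n^{3/2}\|X-Y\|_2$. By stationarity, $\E\Psi(A(t))=u(0)$. Lemma~\ref{l:short} therefore gives
\[
u(\theta(t))-u(0)=\E\big[\Psi(\tilde A(t))-\Psi(A(t))\big]\prec n^2t^2 .
\]
Since $\theta(t)\ge t$, we have $u(\theta)-u(0)\prec n^2\theta^2$ for $0<\theta\le2$. By convexity, $u'(\theta)\le(u(2\theta)-u(0))/\theta\prec n^2\theta$ for $0<\theta\le1$. On the other hand, if $(e_a)$ is the standard basis of $\R^d$, Gaussian integration by parts and \eqref{e:conv} give
\[
u'(\theta)=\theta\,\E\sum_{a=1}^dD^2\Psi(A^\theta)[Be_a,Be_a]\ge\frac\theta\eta\,\E\sum_{j,k}\phi_\eta(\ell_j^\theta-\ell_k^\theta)\,|f_j^\theta-f_k^\theta|^2 .
\]
This proves the lemma for $\theta>0$. The case $\theta=0$ follows from Fatou's lemma.
\end{proof}

We may therefore share the energy of each level with its close neighbors. For a symmetric matrix $X$ with eigenvalues $\ell_j$, and for $x\in\R^n$, put
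\begin{equation}\label{e:Q}
w_{jk}=\frac{\phi_\eta(\ell_j-\ell_k)}{\sum_l\phi_\eta(\ell_j-\ell_l)},\qquad Q_x(X)=\sum_{j,k}x_jw_{jk}\Pi_k(X).
\end{equation}
Unlike $\sum_jx_j\Pi_j(X)$, this matrix is a Lipschitz function of $X$. It is shown in Appendix~\ref{s:app} that
\begin{equation}\label{e:Qlip}
\|Q_x(X)\|_2\le C|x|,\qquad\|Q_x(X)-Q_x(Y)\|_2\le\frac C\eta\,|x|_\infty\|X-Y\|_2 .
\end{equation}

\subsection{Proof of Theorem~\ref{t:force}}
The $x_j$ are independent, centered, of variance one, and independent of $(q,g)$. Also $\sum_kw_{jk}=1$ and $w_{jk}\le\phi_\eta(\ell_j-\ell_k)$. Jensen's inequality and Lemma~\ref{l:vir} give, for $0\le\theta\le1$,
\begin{equation}\label{e:rep}
\E\Big|B^*Q_x(A^\theta)-\sum_jx_jf_j^\theta\Big|^2=\E\sum_j\Big|\sum_kw_{jk}(f_k^\theta-f_j^\theta)\Big|^2\prec n^2\eta .
\end{equation}
Take $\tau=n^{-2/3}$, $\eta=n^{-11/9}$ and $0<t\le\tau$. We approximate $-R(t)$ in four steps. The error of each step is bounded in $L^2$, in the sense of $\prec$, by the quantity on its right:
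\begin{align*}
-R(t)&\approx B(t)^*Q_{x(t)}(A(t)) && n\sqrt\eta,\\
&\approx B(0)^*Q_{x(0)}(A(t)) && \sqrt{nt},\\
&\approx B(0)^*Q_{x(0)}(\tilde A(t)) && t^2\sqrt n/\eta,\\
&\approx B(0)^*\sum\nolimits_jx_j(0)\Pi_j(\tilde A(t)) && n\sqrt\eta .
\end{align*}
The first step is \eqref{e:rep} with $\theta=0$, by stationarity. The second and third follow from Lemma~\ref{l:short}, from \eqref{e:Qlip}, and from the linearity of $Q_x$ in $x$. The last is \eqref{e:rep} with $\theta=\theta(t)$. All four quantities are at most $n^{1/2-1/9}$.

We take the scalar product with $-R(0)=\sum_jx_j(0)f_j(q_0)$, whose norm is $\prec\sqrt n$. In the last expression $x(0)$ is independent of $(q_0,\tilde A(t))$, so its contribution has expectation $\E\sum_jf_j\cdot f_j^{\theta(t)}$. By Lemma~\ref{l:dec},
\[
|\E[R(0)\cdot R(t)]|\prec n(nt)^{-1/3}+n^{8/9},\qquad0<t\le\tau .
\]
Since $(n\tau)^{-1/3}=n^{-1/9}$, stationarity yields
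\[
\E|\I_\tau|^2=2\int_0^\tau(\tau-t)\,\E[R(0)\cdot R(t)]\,dt\prec\tau^2n^{8/9}.
\]
Finally, with $m$ ranging over the integers in $[0,T/\tau]$,
\[
\sup_{t\le T}|\I_t|\le\sum_m|\I_{(m+1)\tau}-\I_{m\tau}|+\max_m\int_{m\tau}^{(m+1)\tau}|R|\,ds .
\]
The sum has $L^2$ norm $\prec n^{4/9}$, and the maximum is $\prec\tau\sqrt n$. The constants depend only on those in (A1)--(A2) and on $\gamma,T$. The last statement of the theorem follows by applying Proposition~\ref{p:lim} to a sequence that realizes the upper limit. \qed

\section{Convergence of trajectories}\label{s:traj}
To pass from forces to trajectories, we need the Fixman flow to amplify errors by at most a factor $n^{o(1)}$. We state the stability condition in a form that allows $G$ to have small eigenvalues, as it does for a chain.

\subsection{Stability of the Fixman dynamics}
For $h\in\R^d$, let $\hat h_i$ be the Euclidean norm of the restriction of $h$ to $S_i$. Then $|\hat h|\le C|h|$. Fix an integer $L\ge1$ and a norm $[\cdot]$ on $\R^d$ such that
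\[
|h|_\infty\le[h]\le\min\big(|h|,\sqrt{3L}\,|h|_\infty\big).
\]

\begin{Def}[Regular configuration]
A point $q\in\M$ is regular if, for all $h,z\in\R^d$ and $\zeta,m\in\R^n$ with $|m_i|\le\hat h_i^2$,
\begin{gather}
\sum_i\hat h_i^2\zeta_i^2\le KL\,[h]^2\,|J^T\zeta|^2,\label{e:R1}\\
L^{-1/2}|\lambda|_\infty+[J^T\lambda]\le K\big(\sqrt L\,[h]^2+[z]\big),\qquad\text{where }\lambda=G^{-1}(m+Jz).\label{e:R2}
\end{gather}
\end{Def}

\begin{description}
\item[(A4)] \emph{Stability.} We have $|\nabla V(q)-\nabla V(q')|\le K|q-q'|$ on $\M$. For some $L\le\lceil\log n/\sqrt{\log\log n}\,\rceil$ and some norm as above, the $\mu$-probability that $q$ is not regular decays faster than any power of $n$.
\end{description}
We set $\Gamma=\log n\,(\log\log n)^{1/4}$ and $\Lambda=\sqrt{L\Gamma}$. Then $L\le\Gamma$ and $\Lambda=o(\log n)$.

\begin{Lem}[Lipschitz bounds]\label{l:lip}
Assume {\rm(A1)} and {\rm(A4)}. Let $q,q'$ be regular, and let $p,p'$ be tangent vectors at these points with $[p]^2,[p']^2\le\Gamma$. Then
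\[
|F(q,p)-F(q',p')|\le C\Lambda|p-p'|+C\Lambda^2|q-q'|,\qquad\|P(q)-P(q')\|_2^2\le CL|q-q'|^2 .
\]
\end{Lem}

\begin{proof}
Primes refer to $(q',p')$. Let $\delta=q-q'$ and $\Delta=J-J'$. By (A1),
\[
|(\Delta h)_i|\le C\hat\delta_i\hat h_i,\qquad|\Delta^T\zeta|^2\le C\sum_i\hat\delta_i^2\zeta_i^2 .
\]
In \eqref{e:R1}, take for $h$ first a coordinate vector and then $(1,\dots,1)$. This gives $(G^{-1})_{ii}\le CL$ and $\|G^{-1}\|\le CL^2$. By duality, \eqref{e:R1} also gives
\begin{equation}\label{e:dual}
|J^TG^{-1}u|=|G^{-1/2}u|\le C\sqrt L\,[h]\,|\beta|\qquad\text{if }|u_i|\le\hat h_i\beta_i\text{ for all }i .
\end{equation}
We have $P-P'=-P\Delta^TG'^{-1}J'-J^TG^{-1}\Delta P'$. Moreover $\|\Delta^TG^{-1/2}\|_2^2\le C\sum_i\hat\delta_i^2(G^{-1})_{ii}$, and likewise with $G'$. This proves the second estimate.

Next let $z=-\nabla(V+\Vf)$. In $\partial_a\Vf=\frac12\sum_{i,j}(G^{-1})_{ij}\partial_aG_{ij}$ only boundedly many terms are nonzero, and they satisfy $S_i\cap S_j\ne\emptyset$, which we write $i\sim j$. Hence $|z|_\infty\le CL$ and
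\[
|z-z'|^2\le CL^2|\delta|^2+C\sum_{i\sim j}(G^{-1}-G'^{-1})_{ij}^2 .
\]
Now $G'^{-1}-G^{-1}=G^{-1}(J\Delta^T+\Delta J'^T)G'^{-1}$. The $i$-th column of $J^TG^{-1}$ has squared norm $(G^{-1})_{ii}\le CL$, so
\[
\sum_{i\sim j}(G^{-1}J\Delta^TG'^{-1})_{ij}^2\le CL\,\|\Delta^TG'^{-1}\|_2^2\le CL^3\,\|\Delta^TG'^{-1/2}\|_2^2\le CL^4|\delta|^2 .
\]
The other term is symmetric. Thus $|z-z'|\le CL^2|\delta|$.

Let $m_i=D^2\xi_i[p,p]$. By \eqref{e:P}, $F=z-J^T\lambda$ with $\lambda=G^{-1}(m+Jz)$, and $JF=-m$. Since $[z']\le CL^{3/2}$, \eqref{e:R2} gives $|\lambda'|_\infty\le CL\Gamma$ and $[F']\le C\sqrt L\,\Gamma$. Splitting into tangential and normal parts at $q$,
\[
F-F'=P(z-z'-\Delta^T\lambda')+J^TG^{-1}(m'-m-\Delta F').
\]
The first term has norm at most $CL\Gamma|\delta|$. For the second we apply \eqref{e:dual}, using $|(\Delta F')_i|\le C\hat F'_i\hat\delta_i$ and
\[
|m_i-m_i'|\le C(\hat p_i+\hat p_i')\,\widehat{(p-p')}_i+C\sqrt\Gamma\,\hat p_i\hat\delta_i .
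\]
Its norm is at most $C\sqrt{L\Gamma}\,|p-p'|+CL\Gamma|\delta|$.
\end{proof}

\subsection{Comparison of stiff and Fixman trajectories}
The law of $(q_0^\epsilon,p_0^\epsilon)$ converges to that of $(\bar q_0,\bar p_0)$. We couple these initial states in any way such that their difference tends to zero in probability, and we use the same $W$ for both processes.

\begin{The}[Validity of the Fixman dynamics]\label{t:traj}
Assume {\rm(A1)--(A4)}. Then \eqref{e:main} holds for every fixed $\gamma\ge0$ and $T>0$.
\end{The}

\begin{proof}
We add $(\bar q,\bar p)$ to the tight family of Proposition~\ref{p:lim}. In the limit we obtain solutions of \eqref{e:lim} and \eqref{e:fix} with the same initial state and the same noise. Put $\delta=q-\bar q$ and $u=p-\bar p-\I$. Then $\delta_0=u_0=0$ and
\[
d\delta=(u+\I)\,dt,\qquad du=\big(F(q,p)-F(\bar q,\bar p)-\gamma(u+\I)\big)dt+\sqrt{2\gamma}\,(P(q)-P(\bar q))\,dW .
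\]

We first check that $[p_t]^2\le\Gamma$ with high probability. Given $q_t$, write $p_t=Pg$ with $g$ standard Gaussian. The function $g\mapsto[Pg]$ is $1$-Lipschitz. We apply \eqref{e:R2} with $h=0$ and $z=g$, which gives $[Pg]\le(1+K)[g]$ at regular points. For the norms used below, namely
\begin{equation}\label{e:norm}
[h]=\max_{S\in\mathcal S}\big|h|_S\big|,
\end{equation}
where $\mathcal S$ is a family of at most $d$ sets of at most $3L$ coordinates, a Chernoff bound gives directly
\[
\mathbb P([p_t]^2>\Gamma)\le d\,2^{3L/2}e^{-\Gamma/4}.
\]
This step needs the norm to have the form \eqref{e:norm}. \emph{This restriction is part of assumption} (A4), \emph{here and wherever it is invoked.} The same bound holds for $\bar p_t$.

Hence, at each time, Lemma~\ref{l:lip} applies to $(q_t,p_t)$ and $(\bar q_t,\bar p_t)$ outside an event whose probability decays faster than any power of $n$. Let $Z=\Lambda^2|\delta|^2+|u|^2$. When the lemma applies, the It\^o drift of $Z$ is at most $C\Lambda(Z+|\I|^2)$. In all cases this drift is $\prec n$ by Lemma~\ref{l:short}, so the exceptional event contributes $O(1)$ to its expectation. Therefore
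\[
\frac d{dt}\E Z_t\le C\Lambda\big(\E Z_t+\E|\I_t|^2\big)+C .
\]
Since $e^{C\Lambda T}=n^{o(1)}$, Gronwall's lemma and Theorem~\ref{t:force} give $\sup_{t\le T}\E Z_t\prec n^{8/9}$. We insert this bound in the equations for $\delta$ and $u$, and use Lemma~\ref{l:lip} again together with Doob's inequality. This gives $\E\sup_{t\le T}(|\delta_t|^2+|u_t|^2)\prec n^{8/9}$. As $p-\bar p=u+\I$, the result follows.
\end{proof}

\begin{Cor}[Uniformly independent constraints]\label{c:unif}
Assume {\rm(A1)} and {\rm(A3)}. Suppose that, on $\M$, $\nabla V$ is $K$-Lipschitz and $\max_i\sum_j|(G^{-1})_{ij}|\le K$. Then \eqref{e:main} holds.
\end{Cor}

\begin{proof}
By symmetry $\|G^{-1}\|\le K$, which gives (A2). Take $L=1$ and $[h]=|h|_\infty$, which has the form \eqref{e:norm}. After enlarging $K$, every point is regular.
\end{proof}

Now let $q^{\epsilon,\nu}$ be the position of the stationary IMMP process for \eqref{e:H}, with friction $\gamma$ and penalty $\nu=\bar\nu/\epsilon$. It is shown in \cite[Section 6.2]{PR}, under global Lipschitz conditions, that for each $\bar\nu>0$ this process converges in law to a constrained process coupled to auxiliary oscillators. For the potential in \eqref{e:H} the oscillators decouple, and the limit is $\bar q$.

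\begin{Cor}[Dynamical consistency of the IMMP method]
Assume {\rm(A1)--(A4)} and the conditions of that result. If $|\Phi(q)-\Phi(q')|\le1\wedge\sup_{t\le T}n^{-1/2}|q_t-q_t'|$ for all paths $q,q'$, then
\[
\limsup_{\epsilon\to0}\big|\E\Phi(q^\epsilon)-\E\Phi(q^{\epsilon,\nu})\big|\le n^{-1/18+o(1)} .
\]
\end{Cor}

\begin{proof}
The second expectation tends to $\E\Phi(\bar q)$. Apply \eqref{e:main} and the Cauchy--Schwarz inequality.
\end{proof}

Up to a constant factor, this covers time correlation functions of bounded Lipschitz local observables, averaged over the molecule.

\begin{Exa}[Role of avoided crossings]\label{x:ex}
Let $q_i\in\R^2$, $\rho_i=\frac12(|q_i|^2-1)$ for $i\le n$, $\rho_{n+1}=0$, $V=0$, and
\[
\xi_i=a(q_i)\rho_i+b\,\rho_{i+1},\qquad a(q_i)=1.1+0.1\sin q_{i,1},\qquad0\le b\le\tfrac15 .
\]
On $\M=(S^1)^n$ we have $G=\Xi\Xi^T$, where $\Xi$ is bidiagonal with entries $a(q_i)$ and $b$. The frequencies lie in $[\frac45,\frac75]$, so there is no resonance. A Neumann series bounds the absolute row sums of $G^{-1}$. For $b>0$, $G$ is tridiagonal with nonzero off-diagonal entries, so its spectrum is simple. Corollary~\ref{c:unif} thus applies to any sequence $b_n\in(0,\frac15]$.

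As $b\to0$ at fixed $n$, the eigenvectors tend almost surely to coordinate vectors, and $\E|R|^2=\E\sum_j|f_j|^2\to cn$ with $c>0$. So if $b_n\to0$ fast enough, the residual force stays of order one per particle, and only its time integral is small.

For $b=0$ the particles are independent. Each one obeys Proposition~\ref{p:lim} with $n=1$ and $R\not\equiv0$, so \eqref{e:main} fails. Hence (A3) cannot be dropped. Since the dynamics is continuous in $b$ at fixed $n$ and $\epsilon$, the stiffness required in \eqref{e:main} cannot be bounded in terms of $n$ and $K$ alone.
\end{Exa}

\section{Analysis of a bead-spring chain}\label{s:chain}
The chain has $n$ beads $q_1,\dots,q_n\in\R^3$ and is tethered at $q_0=0$. In this section subscripts label beads. The bond vectors are $u_i=q_i-q_{i-1}$, and the bonds are harmonic: $\xi_i=|u_i|-1$. We smooth this function in a fixed way on $|u_i|<\frac12$, keeping it negative.

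The soft potential is $V(q)=\tilde V(u_1,\dots,u_n)$. It is smooth and bounded below, and we assume
\begin{equation}\label{e:V}
\max_i|\nabla_{u_i}\tilde V|\le K_0,\qquad\|\nabla^2\tilde V\|\le K_0\qquad\text{when all }|u_i|\le1,
\end{equation}
with $K_0$ independent of $n$. This includes the freely jointed chain, smooth bending and torsion potentials, and more generally smooth interactions of finite range along the chain. It does not include stiff bond angles or excluded volume between distant beads.

Corollary~\ref{c:unif} does not apply, because on a straight segment $G$ is a discrete Laplacian. The proof below uses the fact that long straight segments are rare.

\begin{The}[Fixman dynamics of a long chain]\label{t:chain}
Under \eqref{e:V}, the chain satisfies {\rm(A1)--(A4)}. Hence \eqref{e:main} holds for every fixed $\gamma\ge0$ and $T>0$.
\end{The}

\begin{proof}
Assumption (A1) and the Lipschitz bound on $\nabla V$ are immediate. Let $c_i=u_i\cdot u_{i+1}$ for $i<n$, and set $c_n=0$ and $\zeta_{n+1}=0$. On $\M$,
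\[
(J^T\zeta)_i=\zeta_iu_i-\zeta_{i+1}u_{i+1},
\]
and $G$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-c_i$. The measure $\mu$ has density proportional to $e^{-\tilde V}$ with respect to the uniform measure on $(S^2)^n$. Under the uniform measure, $c_1,\dots,c_{n-1}$ are independent and uniform on $[-1,1]$.

\emph{Crossings and resonances.} Fix $n$. The map $q\mapsto c$ is Lipschitz and the law of $c$ has a bounded density, so it suffices to check (A3) for Lebesgue measure in $c$. If $G$ has a multiple eigenvalue, then some $c_i$ with $i<n$ vanishes and $G$ splits into two blocks. Moreover, either another off-diagonal entry vanishes, or the resultant of the characteristic polynomials of the two blocks vanishes.

This resultant is a nonzero polynomial in the remaining $c_j$. Indeed, take $c_j=0$ for $j>i$ and $c_j\ne0$ for $j<i$. The second block is $2\,\Id$. The leading principal minors of $G-2\,\Id$ satisfy $d_0=1$, $d_1=-1$ and $d_j=-c_{j-1}^2d_{j-2}$, so $d_i\ne0$ and $2$ is not an eigenvalue of the first block. The crossing set thus lies in finitely many products of $\{c_i=0\}$ with a compact null set in the other variables. Its $\rho$-neighborhood has volume $o(\rho)$.

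The product over all $(j,k,l)$ of $(\omega_j^2-\omega_k^2-\omega_l^2)^2-4\omega_k^2\omega_l^2$ vanishes at every resonance. It is a symmetric polynomial in the eigenvalues, hence a polynomial in $c$. It is nonzero at $c=0$, where the frequencies are $1$ and $\sqrt2$. This proves (A3).

\emph{Straight segments.} Let $L=\lceil\log n/\sqrt{\log\log n}\,\rceil$. A block $I$ is a set of $L$ consecutive indices, and we put $[h]^2=\max_I\sum_{i\in I}|h_i|^2$. This norm has the form \eqref{e:norm}. Call $q$ bent if every block contains an index $i$ with $1-|c_i|\ge1/L$. By \eqref{e:V}, the conditional density of $L+1$ bonds given the others is at most $e^{2K_0(L+1)}$. Hence
\[
\mu(q\text{ is not bent})\le n\,e^{2K_0(L+1)}L^{-L},
\]
which decays faster than any power of $n$.

For every $q\in\M$,
\begin{equation}\label{e:dia}
|(J^T\zeta)_i|^2\ge\max\big\{(|\zeta_i|-|\zeta_{i+1}|)^2,\ (1-|c_i|)\zeta_i^2\big\}.
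\end{equation}
Summing increments from the free end gives $|\zeta|_\infty^2\le n|J^T\zeta|^2$, so $\|G^{-1}\|\le n^2$ always. If $q$ is bent, we start instead from an index of $I$ with $1-|c_i|\ge1/L$, and \eqref{e:dia} gives
\begin{equation}\label{e:block}
\max_{i\in I}\zeta_i^2\le4L\sum_{i\in I}|(J^T\zeta)_i|^2 .
\end{equation}
Cover $\{1,\dots,n\}$ by blocks so that each index is used at most twice. Since $\sum_{i\in I}\hat h_i^2\le2[h]^2$, summing \eqref{e:block} gives \eqref{e:R1} and $|\zeta|\le CL|J^T\zeta|$. In particular $\|G^{-1}\|\le CL^2$ at bent configurations, and (A2) follows.

\emph{Screening of the tension.} It remains to prove \eqref{e:R2} for bent $q$. We use an exponential weight, as in \cite{CT}. Fix $i_0$, let $\varphi_i=e^{-\alpha|i-i_0|/L}$ with $0<\alpha\le1$, and put $\zeta=\varphi\lambda$, with products taken bead by bead. Then
\[
J^T(\varphi^{\pm1}\zeta)=\varphi^{\pm1}(J^T\zeta+r^\pm),\qquad|r_i^\pm|\le\frac{2\alpha}L|\zeta_{i+1}| .
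\]
Since $|\zeta|\le CL|J^T\zeta|$, we can fix an absolute constant $\alpha$ such that $|r^\pm|\le\frac15|J^T\zeta|$. Testing $G\lambda=m+Jz$ against $\varphi\zeta$ gives
\[
\tfrac12|J^T\zeta|^2\le(J^T\zeta+r^-)\cdot(J^T\zeta+r^+)\le\sum_i\varphi_i\hat h_i^2|\zeta_i|+2|\varphi z|\,|J^T\zeta| .
\]
Over the blocks of the cover, $\sum_I\max_I\varphi^2\le C$. Hence $|\varphi z|\le C[z]$. By \eqref{e:block} and the Cauchy--Schwarz inequality, the sum on the right is at most $C\sqrt L\,[h]^2|J^T\zeta|$. Therefore
\[
|J^T\zeta|\le C\big(\sqrt L\,[h]^2+[z]\big).
\]
Now $|\lambda_{i_0}|=|\zeta_{i_0}|\le2\sqrt L\,|J^T\zeta|$ by \eqref{e:block}. Also $|\varphi J^T\lambda|\le2|J^T\zeta|$, and $\varphi\ge e^{-1}$ on any block containing $i_0$. As $i_0$ is arbitrary, \eqref{e:R2} follows. Bent configurations are therefore regular, and (A4) holds.
\end{proof}

\appendix
\section{Spectral functions of symmetric matrices}\label{s:app}
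We use the following standard facts \cite{Bha}. For symmetric $X,Y$ and a Lipschitz function $\Phi$ on $\R$,
\begin{equation}\label{e:HW}
\sum_j(\ell_j(X)-\ell_j(Y))^2\le\|X-Y\|_2^2,\qquad\|\Phi(X)-\Phi(Y)\|_2\le\mathrm{Lip}(\Phi)\,\|X-Y\|_2 .
\end{equation}
For smooth $h$, in an eigenbasis of $Y$ with eigenvalues $y_a$,
\begin{equation}\label{e:DK}
\frac{d^2}{ds^2}\Big|_{s=0}\Tr h(Y+sZ)=\sum_{a,b}\frac{h'(y_a)-h'(y_b)}{y_a-y_b}\,Z_{ab}^2,
\end{equation}
where the quotient means $h''(y_a)$ if $y_a=y_b$.

\begin{Lem}[Regularized projectors]
The matrix $Q_x$ defined in \eqref{e:Q} satisfies \eqref{e:Qlip} with an absolute constant $C$.
\end{Lem}

\begin{proof}
Let $Z_j=\sum_l\phi_\eta(\ell_j-\ell_l)$. If an interval of length $\eta$ contains $m$ eigenvalues, then $Z_j\ge m/2$ for each of them. Summing over a partition of $\R$ into such intervals gives
\begin{equation}\label{e:col}
\sum_j\phi_\eta(s-\ell_j)/Z_j\le C\qquad\text{for all }s\in\R .
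\end{equation}
So the matrix $w$ has row sums one and bounded column sums, and $\|w\|\le C$ by Schur's test. Since $\|Q_x(X)\|_2=|w^Tx|$, the first bound follows.

Let $Y'$ have the eigenvectors of $Y$ and the ordered eigenvalues of $X$. By \eqref{e:HW}, $\|Y-Y'\|_2\le\|X-Y\|_2$. We have $Q_x(X)=\Phi(X)$ and $Q_x(Y')=\Phi(Y')$ for the same function $\Phi(s)=\sum_jx_j\phi_\eta(s-\ell_j)/Z_j$. Since $|\phi_\eta'|\le\phi_\eta/\eta$, \eqref{e:col} gives $\mathrm{Lip}(\Phi)\le C|x|_\infty/\eta$. By \eqref{e:HW}, this bounds $Q_x(X)-Q_x(Y')$ as required.

Finally we move from $Y'$ to $Y$ along a segment, on which only the eigenvalues change. With $\beta_j=|\ell_j(Y)-\ell_j(X)|$, the derivative of $w$ along it satisfies
\[
|\dot w_{jk}|\le\eta^{-1}w_{jk}\big(2\beta_j+\beta_k+(w\beta)_j\big).
\]
Thus $|\dot w^Tx|\le\eta^{-1}|x|_\infty\big(2|w^T\beta|+C|\beta|+|w^Tw\beta|\big)\le C\eta^{-1}|x|_\infty\|X-Y\|_2$. Integrating along the segment completes the proof.
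\end{proof}

\end{document}
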